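# Exact Overflow-Cost Conditions for Monotonic Transmission Control in Network-coded Two-way Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the overflow cost must be for the optimal policy in network-coded two-way relay channels (NC-TWRC) to be monotonic. The relay has two finite queues, Bernoulli arrivals and Markov fading channels. It pays unit costs $\lambda,\xi,\tau,\eta$ for holding, overflow, transmission and errors, discounted by $\beta$. Ding, Sadeghi and Kennedy gave the sufficient condition $\xi\ge 2\lambda+\eta+\tau$ for the action on each queue to be nondecreasing in that queue's occupancy. We find the explicit threshold on $\xi$ that is necessary and sufficient for this to hold under all traffic rates and channels. It never exceeds $\min\{\lambda/(1-\beta),\tau+\eta/2\}$. For an individual system, this monotonicity and joint $L^\natural$-convexity of the value function hold together if and only if the relay cannot gain by discarding symbols. For $\xi\ge\min\{\lambda/(1-\beta),\tau+\eta/2\}$, a drift inequality on the error costs gives monotonicity in both queues for all traffic rates and buffer sizes. If also $\lambda/(1-\beta)>\tau+\eta/2$, this inequality is necessary for that conclusion.

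**Index Terms:** dynamic programming, infimal convolution, $L^\natural$-convexity, Markov decision process, monotonic optimal policy, network coding.

## I. Introduction

Network coding [2] allows a relay between two users to serve both with one XORed broadcast [3]. When symbols arrive at random, the relay must choose between forwarding a lone symbol and holding it until a coding partner arrives. This power-delay tradeoff was studied in [4]–[6]. In particular, Hsu et al. [5] proved that a threshold policy is optimal when buffers are unbounded and there is no fading. With fading, even an available coding opportunity may be worth postponing.

Ding, Sadeghi and Kennedy [1] analyzed the system with finite buffers and fading as a Markov decision process (MDP). Their main theorem [1, Theorem 4.12] states that if $\xi\ge2\lambda+\eta+\tau$, the optimal action $a_i^*$ is nondecreasing in the occupancy $b_i$, and the value function is convex in each $b_i$ separately. For joint $L^\natural$-convexity and monotonicity in both queues, they assume in addition that a game defined by the dynamic programming (DP) iterates has two prescribed equilibria. Their later papers [7], [8] treat single queues without holding cost. To our knowledge, the condition in [1] has not been improved, and no converse is known.

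The aim of this work is to replace that condition by exact ones. We compare the relay with one that may discard symbols at the overflow price. The DP of the second relay is an infimal convolution in two variables, and such convolutions preserve $L^\natural$-convexity. This preservation property is known: it follows from Murota's convolution theorem [9], and related two-dimensional results are due to Chen, Hu and He [10]. Our contribution is to decide when the two relays coincide and what happens when they do not.

Write $M=\lambda/(1-\beta)$, and let $\bar\varepsilon\le\eta/2$ be the largest error cost of one symbol. The main results are as follows.

- For an individual system, joint $L^\natural$-convexity and monotonicity of $a_i^*$ in $b_i$ hold together if and only if discarding brings no gain. All four actions are then ordered along each queue coordinate (Theorem 4.6).
- For any given channels and traffic rates, these properties hold for all buffer sizes if and only if $\xi\ge\min\{M,\tau+\bar\varepsilon\}$ (Theorem 4.7).
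- For any given buffer sizes, monotonicity of $a_i^*$ in $b_i$ holds for all channels and traffic rates if and only if $\xi$ reaches an explicit threshold $\xi^*$ (Theorem 4.8).
- If $\xi\ge\min\{M,\tau+\bar\varepsilon\}$, a drift inequality gives monotonicity in both queues for all traffic rates and buffer sizes. It is also necessary for this when $M>\tau+\bar\varepsilon$ (Theorem 4.9). Further sufficient conditions give monotonicity in the channel states (Theorem 4.10).

We also show that three statements of [1] need correction. None of our proofs relies on [1].

Section II describes the system, and Section III formulates the MDP. Section IV presents the results and examples. The longer proofs are in the appendices.

## II. System

### A. NC-TWRC with random arrivals and fading

We use the model of [1]. Symbols from user $i\in\{1,2\}$ wait in queue $i$ and leave over channel $-i$, where $-i$ is the other index. In each decision epoch, the relay idles, forwards one symbol, or broadcasts the XOR of one symbol from each queue.

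### B. Assumptions

- **A1 (traffic).** After each decision, $f_i\in\{0,1\}$ symbols join queue $i$. Arrivals are independent across queues and epochs, with $\Pr(f_i=1)=p_i\in[0,1]$.
- **A2 (queues).** Queue $i$ retains at most $L_i\ge1$ symbols after a decision. An excess symbol is lost.
- **A3 (channels).** The channel states $g_1,g_2$ are finite Markov chains, independent of each other and of the arrivals. In state $g_i$, channel $i$ has symbol error probability $P_{e,i}(g_i)\in[0,1/2]$.
- **A4 (information).** The relay observes both queues and both channel states before deciding.

## III. Markov Decision Process Formulation

Let $e_1,e_2$ be the unit vectors, $\mathbf 1=e_1+e_2$, $|y|=y_1+y_2$ and $L=(L_1,L_2)$. Vector inequalities and the minimum $\wedge$ are componentwise. We write $[x]^+=\max\{x,0\}$ and $\Delta_iF(x)=F(x+e_i)-F(x)$. The argument $g$ is omitted when it is fixed.

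### A. System State and Action

The state is $(b,g)$, with $g=(g_1,g_2)$ and $b\in\mathcal B=\{b\in\mathbb Z^2:0\le b\le L+\mathbf 1\}$. An action $a\in\{0,1\}^2$ with $a\le b$ gives the numbers of symbols transmitted. Serving an empty queue, which [1] permits, is never useful and is excluded.

### B. State Transition Probabilities

The retained occupancy is $y=(b-a)\wedge L$. It lies in $\mathcal Y=\{y\in\mathbb Z^2:0\le y\le L\}$. The next state is $(y+f,g')$, where $f$ and $g'$ are distributed according to A1 and A3.

### C. Immediate Cost

Let $\lambda,\xi,\tau,\eta>0$. Each retained symbol costs $\lambda$, and each lost symbol costs $\xi$. Power and errors cost
$$c(a,g)=\tau\max\{a_1,a_2\}+a_1\varepsilon_1(g)+a_2\varepsilon_2(g),\qquad \varepsilon_i(g)=\eta P_{e,-i}(g_{-i}).$$

### D. Objective and Dynamic Programming

The relay minimizes the expected total cost, discounted by $\beta\in[0,1)$. Given a function $V(b,g)$, define
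$$W(y,g)=\lambda|y|+\beta\,\mathbb E[V(y+f,g')\mid g],\qquad y\in\mathcal Y.$$
Extend $W$ to $\mathcal B$ by $W(y)=W(y\wedge L)+\xi|y-y\wedge L|$. Then
$$\Delta_iW(y,g)=\begin{cases}\lambda+\beta\,\mathbb E[\Delta_iV((y\wedge L)+f,g')\mid g],&y_i<L_i,\\ \xi,&y_i=L_i.\end{cases}\tag{1}$$
One DP iteration is
$$Q(b,g,a)=c(a,g)+W(b-a,g),\qquad TV(b,g)=\min_aQ(b,g,a).$$

The operator $T$ is a contraction. Its fixed point $V^*$ is the optimal value function, and we write $W^*,Q^*$ for the associated functions. A stationary deterministic policy $a^*$ is optimal if and only if it minimizes $Q^*$ in every state [11].

We use two consequences of contraction. The fixed point is continuous in the model parameters, and it lies in every nonempty closed set that the operator maps into itself.

Finally, set
$$M=\frac{\lambda}{1-\beta},\qquad \bar\varepsilon=\max_{i,g}\varepsilon_i(g),\qquad \mu_i(g)=\lambda+\beta\,\mathbb E[\varepsilon_i(g')\mid g]-\varepsilon_i(g).$$
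Here $M$ is the cost of holding a symbol forever. The quantity $\mu_i$ is the cost of postponing a symbol by one epoch when power is ignored.

## IV. Structured Optimal Policies

We begin with the two structures to be established.

**Definition 4.1 (Ordered policy).** Order the actions by
$$e_{-i}\prec_i0\prec_i\mathbf 1\prec_ie_i.$$
A policy is *ordered* if, for $i=1,2$, its action is nondecreasing in $b_i$ with respect to $\prec_i$.

Thus, as $b_1$ grows, an ordered policy passes through $(0,1),(0,0),(1,1),(1,0)$ in this order, possibly skipping some. In particular, $a_i$ is nondecreasing in $b_i$.

**Definition 4.2 ($L^\natural$-convexity).** Call $(r,z)$ an *exchange pair* if either

- $r=e_i$ and $z_i>\max\{0,z_{-i}\}$, or
- $r=\mathbf 1$ and $z\ge\mathbf 1$.

A function $F$ on a box in $\mathbb Z^2$ is $L^\natural$-convex if, for every exchange pair and all $x,x+z$ in the box,
$$F(x+r)+F(x+z-r)\le F(x)+F(x+z).\tag{2}$$

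This is a form of the usual definition [9] in two variables. The choices $z=e_i-e_{-i}$ and $z=\mathbf 1+e_i$ give the local inequalities used in [1]. The first is submodularity, and $z=2e_i$ gives convexity in $x_i$.

The property survives nonnegative combinations, translations, limits and restriction to smaller boxes. Linear functions have it, and so do submodular functions on $\{0,1\}^2$.

**Lemma 4.3.** Let $F,G$ be $L^\natural$-convex on boxes in $\mathbb Z^2$ and $+\infty$ elsewhere. Put $(F\square G)(b)=\min_a\{F(a)+G(b-a)\}$.

(a) $F\square G$ is $L^\natural$-convex on the sum of the boxes.

(b) If $F$ has domain $\{0,1\}^2$ and ties are broken by a fixed priority list, the minimizer is ordered.

Part (a) is the known property mentioned in Section I. It follows from the convolution theorem for $M^\natural$-convex functions [9] by reversing one coordinate. Appendix A proves both parts directly.

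### A. Structured Properties of Dynamic Programming

**Lemma 4.4.** Each of the following bounds on $\Delta_iV$ is inherited by $\Delta_iW$ and $\Delta_iTV$, and therefore holds for $V^*$ and $W^*$:

(a) the lower bound $0$;

(b) the upper bound $M$, provided $\xi\le M$;

(c) the lower bound $\varepsilon_i(g)$, provided $\xi\ge\bar\varepsilon$ and $\mu_i\ge0$ in every channel state.

The proof is in Appendix A.

Now consider a *relaxed* relay. It may discard a symbol from any queue that it does not serve, at cost $\xi$. Its DP operator is
$$\hat TV(b)=\min\{c(a)+\xi|o|+W(b-a-o)\},$$
where the minimum is over $a,o\in\{0,1\}^2$ with $a+o\le\mathbf 1$ and $b-a-o\in\mathcal Y$. Overflow is a special case of discarding, so $\hat TV\le TV$. Let $\hat V$ be the fixed point of the contraction $\hat T$.

For any $V$, let
$$w_i(g)=\Delta_iW((L_i-1)e_i,g).$$
This is the marginal cost of the last place in buffer $i$ when the other queue is empty. We write $\hat w_i$ and $w_i^*$ for its values at $\hat V$ and $V^*$.

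**Proposition 4.5.**

(a) $\hat V$ is $L^\natural$-convex in $b$ for all parameter values.

(b) Suppose that $V$ is $L^\natural$-convex in $b$ and
$$\xi\ge\min\{\tau+\varepsilon_i(g),\,w_i(g)\}\quad\text{for all }i,g.\tag{3}$$
Then $TV=\hat TV$. Moreover, $Q$ has an ordered minimizer that selects $\mathbf 1$ whenever $\mathbf 1$ is a minimizer.

The proof is in Appendix B.

### B. Monotonic Policies in Queue States

#### 1) Nondecreasing $a_i^*$ in $b_i$

The first theorem is an exact criterion for an individual system.

**Theorem 4.6.** The following are equivalent.

(a) $V^*$ is $L^\natural$-convex in $(b_1,b_2)$, and some optimal policy has $a_i^*$ nondecreasing in $b_i$ for $i=1,2$.

(b) $V^*=\hat V$.

(c) $\xi\ge\min\{\tau+\varepsilon_i(g),\hat w_i(g)\}$ for all $i,g$.

When they hold, there is an ordered optimal policy.

*Proof.* Assume (c). Proposition 4.5 gives $T\hat V=\hat T\hat V=\hat V$. Hence $V^*=\hat V$, and (a) and the last assertion follow.

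Assume (b). At $b=L_ie_i$,
$$V^*(b)-W^*(b-e_i)=\min\{\tau+\varepsilon_i,w_i^*\}.$$
Discarding shows that the left side is at most $\xi$. Since $w_i^*=\hat w_i$, this is (c).

Assume (a), and suppose that $\xi<\min\{\tau+\varepsilon_i,w_i^*\}$ for some $i,g$. Put $b=L_ie_i$. At $b+e_i$, both feasible actions retain the same occupancy, so idling is the unique optimum. By monotonicity, idling is also optimal at $b$. Therefore
$$V^*(b+e_i)-V^*(b)=\xi<w_i^*\le V^*(b)-V^*(b-e_i),$$
where the last step uses $V^*(b-e_i)\le W^*(b-e_i)$. This contradicts convexity. So $V^*$ satisfies (3), and Proposition 4.5 gives $\hat TV^*=V^*$, which is (b). ∎

The next theorem makes the criterion explicit.

**Theorem 4.7.** Fix any channels and traffic rates, and let $\xi^\circ=\min\{M,\tau+\bar\varepsilon\}$.

(a) If $\xi\ge\xi^\circ$, then for all buffer sizes $V^*$ is nondecreasing and $L^\natural$-convex in $(b_1,b_2)$, and there is an ordered optimal policy.

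(b) If $\xi<\xi^\circ$, let $i$ attain the maximum defining $\bar\varepsilon$. For every $L_{-i}$ and all sufficiently large $L_i$, $V^*$ is not convex in $b_i$. If also $M>\tau+\bar\varepsilon$, then for these buffer sizes no optimal policy has $a_i^*$ nondecreasing in $b_i$.

The proof is in Appendix C.

Since $\xi^\circ\le\tau+\eta/2<2\lambda+\eta+\tau$, part (a) has a weaker hypothesis than [1, Theorem 4.12] and stronger conclusions about $V^*$ and the policy. It also obtains the joint convexity of $V^*$ in [1, Theorem 4.13] without the equilibrium assumption.

Theorem 4.12 of [1] further asserts that the iterates of $Q$ are $L^\natural$-convex in $(b_i,a_i)$. This assertion cannot be kept. Appendix C shows that $Q^*$ is not convex in $b_i$ for long buffers whenever $\xi<M$, which the condition of [1] allows.

When $M\le\tau$, the policy can remain monotonic although $V^*$ is not convex. The following theorem accounts for this and settles the question for the policy alone. Put $\sigma=2\lambda+\beta\tau$ and
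$$\xi^*=\begin{cases}
0,&M\le\tau/2,\\[2pt]
\min\Big\{M,\ \max\Big\{\dfrac{\tau+\eta}{2},\ \tau+\eta+M-\sigma\Big\}\Big\},&\tau/2<M\le\tau,\\[8pt]
\min\{M,\ \tau+\eta/2\},&M>\tau.
\end{cases}$$

**Theorem 4.8.** Fix $\lambda,\xi,\tau,\eta,\beta$ and any buffer sizes. The following are equivalent.

(a) For all traffic rates and channels, some optimal policy has $a_i^*$ nondecreasing in $b_i$ for $i=1,2$.

(b) For all traffic rates and channels, there is an ordered optimal policy.

(c) $\xi\ge\xi^*$.

The equivalence remains true if only rates $0<p_i<1$ and channels with positive transition probabilities are considered.

The proof is in Appendix D.

For example, [1] uses $\lambda=0.05$, $\tau=1$, $\eta=2$ and $\beta=0.97$. Its condition is then $\xi\ge3.1$, whereas the exact condition is $\xi\ge5/3$. The nonmonotonic example reported there has $\xi=1$, in agreement with Theorem 4.8.

#### 2) Nondecreasing $a_i^*$ in $(b_1,b_2)$

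An ordered policy may stop serving queue 1 as $b_2$ grows. A long second queue promises future broadcasts, so a symbol in the first queue can wait for a better channel at no extra power cost. The sign of $\mu_i$ decides whether such waiting can pay.

**Theorem 4.9.** Fix the channels, and let $\xi\ge\xi^\circ$.

(a) Suppose that
$$\varepsilon_i(g)-\beta\,\mathbb E[\varepsilon_i(g')\mid g]\le\lambda\quad\text{for all }i,g,\tag{4}$$
that is, $\mu_i\ge0$. Then, for all traffic rates and buffer sizes, some optimal policy has both $a_1^*$ and $a_2^*$ nondecreasing in $(b_1,b_2)$.

(b) Suppose that $M>\tau+\bar\varepsilon$ and that (4) fails for queue $i$. Then, for $L_1=L_2=1$ and some $p_1,p_2\in(0,1)$, no optimal policy has $a_i^*$ nondecreasing in $b_{-i}$.

The proof is in Appendix E.

Condition (4) holds for every channel if $\eta\le2\lambda$. The hypothesis $M>\tau+\bar\varepsilon$ holds whenever $\beta$ is close enough to one.

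Corollary 4.14 of [1] asserts monotonicity in both queues if $\xi\ge2\lambda+\eta+\tau$, $p_1=p_2=1/2$ and $\beta\le2(\tau-\lambda)/(\tau+\eta)$. These conditions are not sufficient.

*Example 1.* Take $L=(1,1)$, $p_1=p_2=1/2$ and
$$(\lambda,\tau,\eta,\xi,\beta)=(16,104,112,248,0.8).$$
All three conditions hold. Let $(\varepsilon_1,\varepsilon_2)=(55,0)$ in an initial channel state, which is followed by an absorbing state with $(\varepsilon_1,\varepsilon_2)=(0,56)$. Substitution in the DP equation verifies that, in the absorbing state,
$$W^*-346=\begin{pmatrix}0&107\\79&160\end{pmatrix},\qquad V^*-346=\begin{pmatrix}0&107&267\\79&160&267\\183&239&320\end{pmatrix}.$$
Rows are indexed by queue 1 and columns by queue 2, starting from zero. The initial state has the same $W^*$, so its values of $Q^*-346$ are:

| $b$ | $a=(0,0)$ | $a=(1,0)$ | $a=(0,1)$ | $a=(1,1)$ |
|---|---|---|---|---|
| $(1,1)$ | 160 | 266 | 183 | **159** |
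| $(1,2)$ | 408 | 514 | **264** | 266 |

Thus $a_1^*$ falls from 1 to 0 as $b_2$ increases.

### C. Monotonic Policies in Channel States

The same quantities $\mu_i$ give a policy that is monotonic in all four state variables. A chain is *stochastically monotone* if its transition matrix maps nondecreasing functions to nondecreasing functions.

**Theorem 4.10.** Suppose that

(a) $\xi\ge\tau+\bar\varepsilon$;

(b) $\mu_1,\mu_2\ge0$ and $\mu_1+\mu_2\ge(1-\beta)\tau$ in every channel state;

(c) both channels are stochastically monotone, and $\mu_i$ is nondecreasing in $g_{-i}$ for $i=1,2$.

Then, for all traffic rates and buffer sizes, some optimal policy codes whenever both queues are nonempty, and has $a_i^*$ nondecreasing in $(b_1,b_2,g_{-i})$ and nonincreasing in $g_i$.

The proof is in Appendix F.

These conditions suit slow fading. Suppose that $M>\tau/2+\bar\varepsilon$ and that the error probabilities strictly decrease with the channel state. The requirements on $\mu_i$ then hold for all transition matrices close enough to the identity.

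Theorem 4.15 of [1] asserts that $a_i^*$ is nondecreasing in $g_{-i}$ under different conditions: $\xi\ge2\lambda+\eta+\tau$, nonincreasing error probabilities, stochastic monotonicity, and
$$\beta\sum_{k'}P_{kk'}\big(P_e(k')-P_e(k'+1)\big)\le P_e(k)-P_e(k+1),$$
where $P$ is the channel transition matrix. These are not sufficient either.

*Example 2.* Let each channel have four states with $P_e=(0.5,0.4,0.2,0.1)$. State 2 moves to state 3, and the other states are absorbing. Take no arrivals and $(\lambda,\tau,\eta,\xi,\beta)=(1,2,10,14,0.9)$. The listed conditions hold. Consider $b=e_1$.

- In state $g_2=1$, transmitting costs $7$ and postponing costs $1+0.9\cdot7=7.3$.
- In state $g_2=2$, transmitting costs $6$ and postponing costs $1+0.9\cdot4=4.6$.

Thus $a_1^*$ falls as $g_2$ improves.

## V. Conclusion

We found the exact overflow cost at which each optimal action becomes monotonic in its own queue under all traffic rates and channels. For an individual system, this monotonicity together with joint $L^\natural$-convexity is equivalent to the absence of any gain from discarding. Monotonicity in both queues, for all traffic rates and buffer sizes, is characterized by (4) when $\xi\ge\tau+\bar\varepsilon$ and $M>\tau+\bar\varepsilon$. We have not proved a converse to (4) outside that range, and the conditions for monotonicity in the channel states are only sufficient.

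## Appendix A

*Proof of Lemma 4.3(a).* Let $(r,z)$ be an exchange pair. Take optimal decompositions
$$b=a+y,\qquad b+z=(a+z')+(y+z''),$$
so that $z=z'+z''$.

To *move $s$ in $F$* means to replace $a,a+z'$ by $a+s,a+z'-s$. By (2), this does not increase the sum of the two values of $F$ if $(s,z')$ or $(-s,-z')$ is an exchange pair. Moves in $G$ are defined in the same way with $z''$. It suffices to find such moves, at most one in each function, with total $r$. They produce decompositions of $b+r$ and $b+z-r$ of no greater total cost.

Let $r=e_1$; the case $r=e_2$ is symmetric. After interchanging $F$ and $G$ if necessary, $z_1'\ge1$.

- If $z_1'>z_2'$, move $e_1$ in $F$.
- Otherwise $z'\ge\mathbf 1$ and $z_1''>z_2''$. If $z_1''\ge1$, move $e_1$ in $G$.
- In the remaining case, $-z_2''>-z_1''\ge0$. Move $\mathbf 1$ in $F$ and $-e_2$ in $G$.

Let $r=\mathbf 1$. If $z'\ge\mathbf 1$ or $z''\ge\mathbf 1$, move $\mathbf 1$ in the corresponding function. Otherwise we may assume $z_1'\ge1$. Then $z_2'\le0$, so $z_2''\ge1$ and $z_1''\le0$. Move $e_1$ in $F$ and $e_2$ in $G$. ∎

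*Proof of Lemma 4.3(b).* Suppose that $a$ is selected at $b$ and that $\tilde a\prec_1a$ is selected at $b+e_1$. The vector $z=e_1+a-\tilde a$ is one of $(1,-1),(2,0),(2,-1),(2,1)$. Hence $(e_1,z)$ is an exchange pair, and (2) at $x=b-a$ gives
$$G(b+e_1-a)+G(b-\tilde a)\le G(b-a)+G(b+e_1-\tilde a).$$
Adding $F(a)+F(\tilde a)$ shows that both actions are minimizers at both points. A fixed priority list cannot then select different ones. The case $i=2$ is symmetric. ∎

*Proof of Lemma 4.4.* By (1), each bound passes from $\Delta_iV$ to $\Delta_iW$. For (b) we use $\lambda+\beta M=M$, and for (c) we use $\mu_i\ge0$.

Applying an optimal action of $b$ at $b+e_i$ gives $\Delta_iTV(b)\le\max_y\Delta_iW(y)$.

Conversely, let $a$ be optimal at $b+e_i$. At $b$, use $a-e_i$ if $a_i=1$, and use $a$ otherwise. This gives
$$\Delta_iTV(b)\ge\min\{\varepsilon_i,\ \min_y\Delta_iW(y)\}.$$
So each bound passes to $TV$. Each defines a nonempty closed set of functions, which therefore contains $V^*$. ∎

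## Appendix B

*Proof of Proposition 4.5(a).* If $V$ is $L^\natural$-convex, so is the restriction $W|_{\mathcal Y}$. Grouping the relaxed decisions by $d=a+o$ gives $\hat TV=\hat c\,\square\,W|_{\mathcal Y}$, where
$$\hat c(d)=\min_{a\le d}\{c(a)+\xi|d-a|\}=\xi|d|+\min\Big\{0,\ \tau-\sum_id_i[\xi-\varepsilon_i]^+\Big\}.$$
The last term is a concave function of a nonnegative linear form. Thus $\hat c$ is submodular on $\{0,1\}^2$. By Lemma 4.3(a), $\hat T$ preserves $L^\natural$-convexity, so $\hat V$ has this property.

*Proof of Proposition 4.5(b).* Fix $g$. Call queue $i$ *hard* if $\xi\ge\tau+\varepsilon_i$, and *soft* otherwise.

For a hard queue, transmitting a symbol instead of losing it leaves the same occupancy at no greater cost. We may therefore forbid losses from hard queues in both $T$ and $\hat T$.

For a soft queue, convexity, submodularity and (3) give
$$\Delta_iW(y)\le w_i\le\xi\qquad\text{whenever }y,y+e_i\in\mathcal Y.\tag{5}$$

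Let $S$ be the box of vectors $o\in\{0,1\}^2$ that vanish on the hard queues, and put
$$G(y)=\min\{\xi|o|+W(y-o):o\in S,\ y-o\in\mathcal Y\}.$$
By Lemma 4.3(a), $G$ is $L^\natural$-convex on $\mathcal Y+S$. By (5), the minimum is attained at the smallest feasible $o$. Hence $G=W$ on $\mathcal Y+S$, and $TV=c\,\square\,G$.

Every relaxed decision with $o\in S$ costs at least $(c\,\square\,G)(b)$. So $\hat TV\ge TV$, and equality follows.

Finally, $c$ is submodular. Apply Lemma 4.3(b) to $c\,\square\,G$, giving $\mathbf 1$ the highest priority. This action is available at every $b\ge\mathbf 1$, because $b-\mathbf 1\in\mathcal Y$. ∎

## Appendix C

*Proof of Theorem 4.7(a).* The value function is nondecreasing by Lemma 4.4(a). If $\xi\ge\tau+\bar\varepsilon$, condition (c) of Theorem 4.6 is immediate.

Let $\xi\ge M$, and suppose that $\Delta_iV\le\xi$. Then (1) gives $\Delta_iW\le\xi$, since $\lambda+\beta\xi\le\xi$. Take an optimal relaxed decision $(a,o)$ at $b$. At $b+e_i$, use $(a,o+e_i)$ if $a_i+o_i=0$, and use $(a,o)$ otherwise. In either case the decision is feasible and costs at most $\xi$ more. Thus $\hat T$ preserves the bound $\Delta_iV\le\xi$. It follows that $\hat w_i\le\xi$, and Theorem 4.6 applies.

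*Proof of Theorem 4.7(b).* Take $i=1$. We first show that, for all parameter values and $m\ge1$,
$$\begin{aligned}\Delta_1W^*(y,g)&\ge M(1-\beta^m)&&\text{if }m-1\le y_1\le L_1-m,\\ \Delta_1V^*(b,g)&\ge M(1-\beta^m)&&\text{if }m\le b_1\le L_1-m.\end{aligned}\tag{6}$$
The induction starts from $\Delta_1V^*\ge0$, which serves as the second bound for $m=0$. By (1), the second bound for $m-1$ implies the first for $m$. When $b_1\ge1$, an optimal action $a$ at $b+e_1$ is feasible at $b$. Hence $\Delta_1V^*(b)\ge\Delta_1W^*(b-a)$, which gives the second bound for $m$.

Now take $m=\lfloor L_1/2\rfloor$, and choose $g$ with $\varepsilon_1(g)=\bar\varepsilon$. Put $\kappa=\tau+\bar\varepsilon$, so that $\xi<\min\{M,\kappa\}$. At $(L_1+1,0)$, idling is the unique optimal action. By Lemma 4.4(b),
$$\Delta_1V^*(L_1,0)=\xi+[w_1^*-\kappa]^+\le\xi+[M-\kappa]^+<M.$$
This bound does not depend on $L_1$. By (6), $\Delta_1V^*(m,0)$ exceeds it for large $L_1$, so convexity fails.

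If $M>\kappa$, then (6) also gives $\Delta_1W^*(m-1,0)>\kappa$ for large $L_1$. Every optimal policy then transmits at $(m,0)$ and idles at $(L_1+1,0)$. ∎

For the remark after Theorem 4.7, let $\xi<M$. For large $L_1$, (6) gives $\Delta_1W^*(m-1,0)>\xi=\Delta_1W^*(L_1,0)$. So $Q^*(b,g,0)=W^*(b,g)$ is not convex in $b_1$.

## Appendix D

*Proof of Theorem 4.8.* Clearly (b) implies (a). For $b\ge\mathbf 1$, write $D(b)=W(b)-W(b-\mathbf 1)$. Coding is at least as good as idling exactly when $D(b)\ge c(\mathbf 1)$, and $c(\mathbf 1)\in[\tau,\tau+\eta]$.

**(c) implies (b).** If $\xi\ge\min\{M,\tau+\eta/2\}$, use Theorem 4.7(a). Otherwise (c) forces $\xi<M\le\tau$. Whenever $\Delta_iV\le M$ for both $i$, Lemma 4.4(b) then shows that idling is at least as good as forwarding.

If $2M\le\tau$, then $D\le2M\le\tau$ at $V^*$. So always idling is optimal, and this policy is ordered.

Let $2M>\tau$. Condition (c) and $\xi<M$ give
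$$2\xi\ge\tau+\eta,\qquad \sigma>\xi+\sigma-M\ge\tau+\eta.$$
Consider the closed set of functions satisfying
$$\Delta_iV\le M\quad(i=1,2),\qquad V(b+\mathbf 1)-V(b)\ge\tau.$$
It contains $M|b|$. For $V$ in this set there are three cases.

- If $b\in\mathcal Y$, then $D(b)\ge2\lambda+\beta\tau=\sigma$.
- If exactly one queue is above its capacity, say $b_1=L_1+1$, then
$$D(b)=\xi+D(L_1,b_2)-\Delta_1W(L_1-1,b_2-1)\ge\xi+\sigma-M.$$
- If $b=L+\mathbf 1$, then $D(b)=2\xi$.

Thus coding is optimal at every $b\ge\mathbf 1$, and
$$TV(b)=c(\mathbf 1)+W(b-\mathbf 1)\ge\tau+TV(b-\mathbf 1).$$
Together with Lemma 4.4(b), this shows that $T$ preserves the set, which therefore contains $V^*$. So it is optimal to code when both queues are nonempty and to idle otherwise. This policy is ordered.

**(a) implies (c).** Let $\xi<\xi^*$. Then $\xi<M$ and $2M>\tau$. Take $p_1=p_2=0$.

Suppose first that $M>\tau$. Choose constant channels such that $\kappa=\tau+\varepsilon_1$ lies in $(\xi,M)$. This is possible because $\xi<\tau+\eta/2$. At $b=e_1$, transmitting is uniquely optimal, since $\kappa<\lambda+\beta\kappa$. At $b=(L_1+1)e_1$, idling is uniquely optimal, since $\xi<\kappa$. So (a) fails.

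Suppose now that $M\le\tau$. Note that $2M>\tau$ means $\sigma>\tau$. Let both channels pass from an initial state to an absorbing error-free state. Initially, set $\varepsilon_1=\varepsilon_2=(s-\tau)/2$, where $s\in(\tau,\tau+\eta)$ is chosen below.

By Lemma 4.4(b), forwarding is never better than idling, and it is strictly worse in the initial state. In the absorbing state, therefore, $V^*(k,0)=kM$ for $k\le L_1$. For $1\le k\le L_1$,
$$V^*(k,1)=\min\{\tau+(k-1)M,\ (k+1)\lambda+\beta V^*(k,1)\}.$$
Since $\sigma>\tau$, the unique solution is $\tau+(k-1)M$. Hence, in the initial state,
$$W^*(k,0)=kM,\qquad W^*(k,1)=(k-1)M+\sigma,$$
and the same holds with the queues interchanged. It follows that
$$D(1,1)=\sigma,\qquad D(L_1+1,1)=D(1,L_2+1)=\xi+\sigma-M,\qquad D(L+\mathbf 1)=2\xi.$$
The unique optimal action is $\mathbf 1$ where $D>s$, and $0$ where $D<s$.

- If $\xi+\sigma-M<\tau+\eta$, choose $s$ strictly between $\max\{\tau,\xi+\sigma-M\}$ and $\min\{\sigma,\tau+\eta\}$. Then $a_1^*$ falls between $(1,1)$ and $(L_1+1,1)$.
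- Otherwise $\xi<\xi^*$ forces $2\xi<\tau+\eta$. Choose $s$ strictly between $\max\{\tau,2\xi\}$ and $\tau+\eta$. Then $a_1^*$ falls between $(1,L_2+1)$ and $L+\mathbf 1$.

In every counterexample, the relevant optimal actions are unique. By continuity of $Q^*$, they persist when the rates and transition probabilities are perturbed to positive values. ∎

## Appendix E

*Proof of Theorem 4.9(a).* Applying (4) where $\varepsilon_i$ is largest gives $\bar\varepsilon\le M$. Hence $\bar\varepsilon\le\xi^\circ\le\xi$. By Lemma 4.4(c), both $\Delta_iV^*$ and $\Delta_iW^*$ are at least $\varepsilon_i$.

By Theorems 4.6 and 4.7, Proposition 4.5(b) applies to $V^*$. Take the ordered policy that it provides. By symmetry, it suffices to show that $a_2^*(b)=1$ implies $a_2^*(b+e_1)=1$.

If $a^*(b)=e_2$, then
$$Q^*(b+e_1,\mathbf 1)=V^*(b)+\varepsilon_1\le V^*(b+e_1),$$
so $\mathbf 1$ is selected at $b+e_1$.

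If $a^*(b)=\mathbf 1$, the ordering leaves only $\mathbf 1$ and $e_1$ at $b+e_1$. Since
$$Q^*(b+e_1,e_1)-Q^*(b+e_1,\mathbf 1)=\Delta_2W^*(b-e_2)-\varepsilon_2\ge0,$$
the action $\mathbf 1$ is again selected.

*Proof of Theorem 4.9(b).* Let $\mu_1(g^0)<0$ and $L=(1,1)$. We have $\beta>0$, since otherwise $\lambda=M>\bar\varepsilon$ would make $\mu_1$ positive. Also $\xi\ge\xi^\circ=\tau+\bar\varepsilon$, so serving a queue that would overflow is optimal.

We first arrange that queue 2 is always served. Let $\omega$ be the minimum of $\Delta_2W^*((y_1,0),g)$ over $y_1$ and $g$. An optimal action at $(b_1,2)$ with $a_2=1$ is also feasible at $(b_1,1)$. Hence $\Delta_2V^*(b_1,1)\ge\omega$. By (1) and Lemma 4.4(a),
$$\omega\ge\lambda+\beta p_2\omega.$$
Fix $p_2\in(0,1)$ with $\lambda/(1-\beta p_2)>\tau+\bar\varepsilon$. For every $p_1$, serving queue 2 is then optimal whenever it is nonempty. At $b_2=1$, every optimal action serves it.

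Put $u_k(g)=\Delta_1W^*((0,k),g)$ for $k=0,1$. At occupancy $b_2$, the second queue retains $k=[b_2-1]^+$ symbols. Serving queue 1 adds the cost $\kappa=\varepsilon_1+\tau$ if $b_2=0$, and $\kappa=\varepsilon_1$ otherwise. Therefore
$$\Delta_1V^*(0,b_2)=\min\{u_k,\kappa\},\qquad \Delta_1V^*(1,b_2)=\max\{u_k,\kappa\}.$$
Define $\Phi(u,\kappa)=(1-p_1)\min\{u,\kappa\}+p_1\max\{u,\kappa\}$. With primes denoting evaluation at $g'$, equation (1) becomes
$$\begin{aligned}u_0&=\lambda+\beta\,\mathbb E\big[p_2\Phi(u_0',\varepsilon_1')+(1-p_2)\Phi(u_0',\varepsilon_1'+\tau)\mid g\big],\\ u_1&=\lambda+\beta\,\mathbb E\big[p_2\Phi(u_1',\varepsilon_1')+(1-p_2)\Phi(u_0',\varepsilon_1')\mid g\big].\end{aligned}\tag{7}$$
The slopes of $\Phi$ in each argument lie between $\rho=\min\{p_1,1-p_1\}$ and $1$. Thus $\delta=\min_g(u_0-u_1)$ satisfies
$$\delta\ge\beta p_2\min\{\delta,0\}+\beta(1-p_2)\rho\tau.$$
It follows that $\delta>0$ whenever $0<p_1<1$.

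At $p_1=0$, (7) gives $u_1(g^0)\le\varepsilon_1(g^0)+\mu_1(g^0)<\varepsilon_1(g^0)$. At $p_1=1$, it gives $\min_{k,g}u_k\ge\lambda+\beta\min_{k,g}u_k$, so $u_1(g^0)\ge M>\varepsilon_1(g^0)$.

By continuity, there is a smallest $p_1\in(0,1)$ at which $u_1(g^0)=\varepsilon_1(g^0)$. There $u_0(g^0)>\varepsilon_1(g^0)$. For a slightly smaller $p_1$,
$$u_1(g^0)<\varepsilon_1(g^0)<u_0(g^0).$$
In channel state $g^0$, the unique optimal action at $b=(1,1)$ is therefore $\mathbf 1$. At $b=(1,2)$, queue 2 retains one symbol under every action, and serving queue 1 increases $Q^*$ by at least $\varepsilon_1-u_1>0$. So $a_1^*$ falls as $b_2$ increases. ∎

## Appendix F

*Proof of Theorem 4.10.* By (a), we may require $b-a\in\mathcal Y$. We absorb the error costs into the holding costs, as is customary for linear ordering costs in inventory theory [12]. Let a tilde denote subtraction of $\varepsilon_1(g)x_1+\varepsilon_2(g)x_2$ from a function of the occupancy $x$. Then
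$$\widetilde{TV}(b)=\min_a\{\tau\max\{a_1,a_2\}+\tilde W(b-a)\},$$
and, up to a term that does not depend on $y$,
$$\tilde W(y,g)=\mu_1(g)y_1+\mu_2(g)y_2+\beta\,\mathbb E[\tilde V(y+f,g')\mid g].\tag{8}$$

Suppose that $\Delta_i\tilde V\ge0$ for both $i$ and that $\tilde V(b+\mathbf 1)-\tilde V(b)\ge\tau$. By (b) and (8), $\tilde W$ satisfies the same inequalities on $\mathcal Y$. Coding is then optimal at every $b\ge\mathbf 1$, so
$$\widetilde{TV}(b)=\tau+\tilde W(b-\mathbf 1)\ge\tau+\widetilde{TV}(b-\mathbf 1).$$
Lemma 4.4(c) gives $\Delta_i\widetilde{TV}\ge0$. Hence, if DP starts from $\tilde V=\tau|b|$, coding is optimal at $b\ge\mathbf 1$ in every iteration and in the limit.

Put $v_i(k,g)=\Delta_i\tilde W((k-1)e_i,g)$ for $1\le k\le L_i$, with $v_i(0)=0$ and $v_i(L_i+1)=\infty$. For $1\le k\le L_1+1$,
$$\Delta_1\widetilde{TV}(k-1,0)=\min\{v_1(k),\tau\}+[v_1(k-1)-\tau]^+,$$
$$\Delta_1\widetilde{TV}(k-1,1)=\begin{cases}[\tau-v_2(1)]^+,&k=1,\\ v_1(k-1),&k\ge2.\end{cases}$$
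These expressions are nondecreasing in $v_1$ and nonincreasing in $v_2$. By (8), the next iterate of $v_1$ is $\mu_1$ plus $\beta$ times an expectation of them. The symmetric statement holds for $v_2$.

Initially $v_i=\mu_i+\beta\tau$. The channels are independent and stochastically monotone, so conditional expectation preserves monotonicity in each channel coordinate, in either direction. By (c) and induction, $v_i$ is nondecreasing in $g_{-i}$ and nonincreasing in $g_i$. This also holds in the limit. There, $v_i$ is nondecreasing in $k$ by Theorem 4.7(a).

An optimal policy codes at $b\ge\mathbf 1$, and forwards at $b=ke_i$ exactly when $v_i(k,g)\ge\tau$. It has all the stated properties. ∎
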